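# LEARNING A THREE-LETTER SOURCE WITH FINITE MEMORY BY SHARING STATES ACROSS SCALES

Claude

*Autonomous unpublished manuscript*

***Abstract***—*This paper studies how many states a time-invariant randomized machine needs to learn a distribution on three letters from an unlimited i.i.d. stream. For two letters, Leighton and Rivest showed that accuracy ε takes Θ(ε⁻²) states. For three letters, applying their estimator twice takes order ε⁻³ states. Learning one digit at a time still pays ε⁻² at each of log(1/ε) scales. We show that the same states can serve many scales. As a result, accuracy ε with error probability δ takes Θ(ε⁻² log(1/δ)) states whenever log(1/δ) ≥ ε⁻ᵃ, for any fixed a > 0. In particular, the optimal error exponent per state is Θ(ε²), so at high confidence a second unknown probability costs only a constant factor. A second construction is within a factor O(√log(1/ε)) of optimal for all δ ≤ ε. Together with our lower bound, it places the minimax squared error of S-state machines between Ω(log S/S) and O((log S)^{3/2}/S). This last gap remains open.*

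## I. INTRODUCTION

A device that monitors a data stream may receive far more samples than it can store. Its accuracy is then limited by its memory. The classical model of such a learner is a finite-state machine whose update rule does not change over time [1]. Research on this model, surveyed in [2], falls into two groups: testing and estimation.

In testing, Hellman and Cover [1] found the least error probability with which $S$ states can separate two hypotheses. When the likelihood ratio is bounded, it decays exponentially in $S$. Later work treats deterministic machines, built from counters that are reset after a failure [3], and composite problems such as uniformity testing [4].

In estimation, Samaniego [5] gave a machine that learns the bias of a coin with squared error $O(1/S)$, and Leighton and Rivest [6] proved this order optimal. Berg, Ordentlich and Shayevitz [7] attained it without randomization. Jain and Tyagi [8] explained why $S$ states resolve only about $\sqrt S$ values of the bias. These works concern a single parameter, and we know of no published result giving the rate for two. What follows directly from them is a lower bound of order $\varepsilon^{-2}$ states and an upper bound of order $\varepsilon^{-3}$.

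This paper treats two parameters, that is, three letters. As Section II.C explains, this is the dimension in which every scale between $\varepsilon$ and 1 appears equally expensive. It is natural to expect these costs to add up. We prove that they do not, by designing machines in which one state takes part in measurements at many scales. At high confidence the overhead disappears and our bounds match. At moderate confidence it is at most the square root of the number of scales.

Section II gives the model and two building blocks. Section III presents the lower bound and the two designs, and Section IV lists what remains open. The longer proofs are in the appendices.

## II. SYSTEM MODEL

### A. Machines and the design problem

Samples are drawn independently from an unknown distribution on $\{0,1,2\}$, which we identify with $p=(p_1,p_2)$. A *machine* has $S$ states, an initial state, a stochastic transition matrix for each letter, and an estimate $\hat p(s)\in\mathbb R^2$ for each state $s$. Under $p$, its state is a Markov chain. Let $\pi_p$ be the limit of the time-averaged law of this chain. Distances are measured in the maximum norm.

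**Definition 1 (Memory Complexity and Minimax Risk).** $S^*(\varepsilon,\delta)$ is the least number of states of a machine satisfying
$$\pi_p\{s:\|\hat p(s)-p\|>\varepsilon\}\le\delta\quad\text{for all }p.$$
$R(S)$ is the infimum over $S$-state machines of $\sup_p\sum_s\pi_p(s)\|\hat p(s)-p\|^2$.

Throughout, $\varepsilon$ is smaller than an absolute constant and $\delta\le 1/10$. We write $L=\ln(1/\varepsilon)$ and $\Lambda=\ln(1/(\varepsilon\delta))$. The letters $c,C$ denote positive absolute constants.

### B. Networks with resets

Put
$$x=\frac{1+p_1}{3},\qquad y=\frac{1+p_2}{3},\qquad \theta=(\ln 3x,\ln 3y).$$
Then $x,y\in[1/3,2/3]$ and $\theta\in[0,\ln2]^2$. With one sample, a machine can toss a coin of bias $x$, $1-x$, $y$ or $1-y$.

**Definition 2 (Network).** A network of degree $D\ge1$ is a finite acyclic directed multigraph with a source and a set of output nodes. Outputs have no outgoing edges, and at least one is reachable from the source. Each node $s$ has two biases $q_s,r_s\in\{x,1-x,y,1-y\}$. An edge from $s$ to $t$ has weight $\omega\,q_s^{\,a}r_t^{\,b}$, where $\omega>0$ and the integers $0\le a,b\le D$ depend on the edge. The weight of a path is the product of its edge weights.

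In particular, taking $q_s=x$ and $r_s=y$ everywhere allows any log-weights that are affine in $\theta$ with slopes in $\{0,\dots,D\}^2$.

**Lemma 1.** A network with $V$ nodes and degree $D$ can be implemented with $O(VD)$ states. The implementation halts almost surely at an output, chosen with probability proportional to the total weight of the paths from the source to it.

*Proof*: Give the nodes integer ranks that increase along edges, with all outputs of equal rank. Node $s$ has an ascending ladder of states $(s,0),\dots,(s,D)$ and a descending ladder $[s,D],\dots,[s,0]$, where $[s,0]=(s,0)$. The transitions are as follows.

- At $(s,a)$ with $a<D$, with probability $1/2$ toss $q_s$, and move to $(s,a+1)$ on heads.
- At $(s,a)$, for each edge $s\to t$ of weight $\omega q_s^ar_t^b$, jump to $[t,b]$ with probability $2^a\omega\gamma^{\mathrm{rank}(t)-\mathrm{rank}(s)}$. Choose $\gamma>0$ so small that these probabilities sum to at most $1/2$.
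- At $[t,b]$ with $b\ge1$, toss $r_t$, and move to $[t,b-1]$ on heads.

Every other outcome resets the machine to the source. It halts at $(t,0)$ if $t$ is an output. An attempt follows a given path to an output with probability equal to the weight of the path times a fixed power of $\gamma$. Attempts are independent, which proves the claim. ■

We call such an implementation a *module*. Modules are run in sequence by keeping one copy of the next module for each value that must be remembered. A reset returns to the source of the current copy. The final outputs are absorbing, so $\pi_p$ is the law of the final output.

The basic measurement is a version of the Gaussian counter of [8].

**Lemma 2.** Let $N\ge64$, $M>0$, $|u|\le3/4$ and $\tau_r=-1+2r/N$. Draw $r\in\{1,\dots,N-2\}$ with probability proportional to $\exp\big(M\sum_{1\le i<r}(u-\tau_i)\big)$. Then
$$\Pr\big(|\tau_r-u|>4/\sqrt N\big)\le Ne^{-2M}.$$

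*Proof*: Up to a term independent of $r$, the exponent is $-\frac{MN}{4}(\tau_r-\frac1N-u)^2$. This is at least $-M/4$ for some $r$. It is at most $-9M/4$ on the stated event. ■

For integer $M$ and $u=\theta_1$ or $\theta_2$, this law is produced by a path with an exit at each node. We obtain a *scalar module* that estimates one coordinate within $\Delta$. It has $O(M/\Delta^2)$ states, $O(1/\Delta)$ outputs after rounding, and failure probability $O(\Delta^{-2}e^{-2M})$.

### C. An illustrative example

Estimating $x$ within $\varepsilon$, remembering the result and then estimating $y$ takes $O(M/\varepsilon^3)$ states. It is cheaper to learn the least significant digits first, as in phase estimation [9]. The expensive measurements are then made while there is little to remember.

With $d$ parameters, the round at resolution $\Delta$ carries about $(\Delta/\varepsilon)^d$ values and uses about $M/\Delta^2$ states for each. These costs form a geometric series with one dominant end, unless $d=2$. For $d=2$, each of the $\Theta(L)$ rounds costs $M/\varepsilon^2$. The question is whether this factor $L$ is necessary.

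## III. THE MEMORY COMPLEXITY AND THE DESIGN OF THE MACHINE

### A. The lower bound

We first show that each of many candidate distributions needs its own states. The proof adapts the cut argument of [1].

Let $p^1,\dots,p^N\in[1/4,1/3]^2$, with $N\ge2$, and put $d_{ik}=\|p^i-p^k\|$. The corresponding transition matrices satisfy $P_k\le e^{6d_{ik}}P_i$ entrywise. Write $\pi_i=\pi_{p^i}$.

**Lemma 3.** Suppose these chains are irreducible, $\ell\ge0$ is an integer, and some set of states $O$ satisfies $\sum_{k\ne i}e^{12\ell d_{ik}}\pi_k(O)<\pi_i(O)$. Then at least $\ell+1$ states satisfy $\pi_i(s)>\sum_{k\ne i}\pi_k(s)$.

*Proof*: Let $A_j=\{s:\sum_{k\ne i}e^{12jd_{ik}}\pi_k(s)<\pi_i(s)\}$. Then $\emptyset\ne A_\ell\subseteq\dots\subseteq A_0$, and $A_0$ is not the whole state space. It suffices to show that every inclusion is strict.

Suppose $A_{j+1}=A_j=A$. Let $F_k>0$ be the stationary flow out of $A$ under $p^k$, which equals the flow into $A$. Computing the flow outward gives
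$$\sum_{k\ne i}e^{(12j+6)d_{ik}}F_k\le\sum_{s\in A}\sum_{k\ne i}e^{12(j+1)d_{ik}}\pi_k(s)P_i(s,A^c)<F_i.$$
Computing it inward gives
$$\sum_{k\ne i}e^{(12j+6)d_{ik}}F_k\ge\sum_{s\notin A}\sum_{k\ne i}e^{12jd_{ik}}\pi_k(s)P_i(s,A)\ge F_i.$$
This is a contradiction. ■

**Theorem 1.** $S^*(\varepsilon,\delta)\ge c\,\varepsilon^{-2}\ln(1/\delta)$, and $R(S)\ge c\ln S/S$ for all large $S$.

*Proof*: See Appendix A. ■

### B. The optimal design at high confidence

Our first network is a chain with one output at each position $t$, representing a grid point $z(t)$. The log-weight of that output is the sum of the increments before position $t$. A link of the chain can approximately produce any Lipschitz increment whose second derivative is bounded *from below*. No upper bound on the second derivative is needed.

Adding one correction per scale would make this lower bound deteriorate with the number of scales. We instead produce each correction by redistributing the positive curvature already present, much as a Riesz product modulates a positive measure [10]. The following lemma does this.

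**Lemma 4.** Let $W:\mathbb R\to\mathbb R$ be $\Delta$-periodic, with $W(x)+x^2/2$ convex. There is a linear operator $I$ on continuous functions, determined by $W$ and $\Delta$, with the following properties:

(1) $I$ commutes with translation by $\Delta$.

(2) $IP(x)$ is an average of values of $P$ on $[x-\Delta,x+\Delta]$.

(3) If $P+x^2/2$ is convex, then so is $W+IP+x^2/2$.

*Proof*: The second derivative $\mu$ of $W+x^2/2$ is a nonnegative $\Delta$-periodic measure, with mass $\Delta$ per period. Let $I_\phi$ be piecewise linear interpolation at the nodes $\phi+\Delta\mathbb Z$, and set
$$I=\frac1\Delta\int_{[0,\Delta)}I_\phi\,d\mu(\phi).$$
Properties (1) and (2) are immediate. The second derivative of $I_\phi(x^2/2)$ has an atom of mass $\Delta$ at each node, so that of $I(x^2/2)$ is $\mu$. Hence $W+IP+x^2/2$ differs from $I(P+x^2/2)$ by an affine function. Interpolation preserves convexity, which gives (3). ■

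Repeated use of Lemma 4 gives scores that single out each grid point. Their increments obey a bound that does not depend on the fineness of the grid. Let $\langle x\rangle$ denote the distance from $x$ to $\mathbb Z$.

**Lemma 5.** There is an absolute constant $\kappa>0$ with the following property. For every $r\ge1$, the grid $3^{-r}\mathbb Z^2/\mathbb Z^2$ has an enumeration $z(t)$, $0\le t<9^r$, such that for each of its two coordinates $\xi(t)$ there are 1-periodic functions $Y_t\le0$ satisfying:

(1) $Y_t(x)=0$ if $\langle x-\xi(t)\rangle\le3^{-r}/200$.

(2) $Y_t(x)\le-\kappa$ if $\langle x-\xi(t)\rangle>3^{-r}/40$.

(3) $Y_{t+1}(x)-Y_t(x)+5x^2$ is convex.

*Proof*: See Appendix B. ■

**Theorem 2.** For every $a>0$ there is a constant $C_a$ such that, whenever $\ln(1/\delta)\ge\varepsilon^{-a}$,
$$c\,\varepsilon^{-2}\ln(1/\delta)\le S^*(\varepsilon,\delta)\le C_a\,\varepsilon^{-2}\ln(1/\delta).$$

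*Proof*: See Appendix C. ■

Thus, for fixed $\varepsilon$ and large $S$, the least attainable error probability is $\exp(-\Theta(\varepsilon^2S))$, with absolute constants. The condition on $\delta$ is needed because each link produces its increment only approximately, and the margin must absorb the accumulated error.

### C. The design at moderate confidence

Our second network divides the parameter square into about $L$ thin curved strips. The same nodes measure different digits in different strips. The machine does not store the index of the strip. Instead, edges intended for other strips automatically receive negligible weight.

Let $n=\lceil\sqrt L\rceil$ and $m=n^2$. For shifts $\alpha,\beta\in\{0,1/2\}$ and $h\in\{0,\dots,n\}$, define the affine functions
$$v_h=n\theta_2-\alpha-h,\qquad \lambda_h=m\theta_1-\beta+h(n\theta_2-\alpha)-h^2/2. \tag{1}$$
Note that $\lambda_h+v_h^2/2$ does not depend on $h$.

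**Definition 3 (Centered Parameter).** The parameter $\theta$ is *centered* for $(\alpha,\beta)$ if there are $h^*\in\{0,\dots,n\}$ and $j^*\in\mathbb Z$ such that $u=\lambda_{h^*}-j^*$ and $v=v_{h^*}$ both lie in $[-1/3,1/3]$.

The range of $\theta$ then forces $0\le j^*\le m$.

**Lemma 6.** For each $(\alpha,\beta)$ there is a module with $O(\Lambda/\varepsilon^2)$ states and $O((m\varepsilon)^{-2})$ outputs that, for every centered $\theta$, estimates $u$ and $v$ within $2m\varepsilon$ with probability at least $1-\delta/2$.

*Proof*: See Appendix D. ■

**Theorem 3.** $S^*(\varepsilon,\delta)\le C\varepsilon^{-2}\Lambda\sqrt L$. Consequently, for all large $S$,
$$c\,\frac{\ln S}{S}\le R(S)\le C\,\frac{(\ln S)^{3/2}}{S}.$$

*Proof*: We run four steps. All scalar modules use $M=\lceil C\Lambda\rceil$, so their total failure probability is at most $\delta/2$.

1. Estimate $\theta$ within $1/(100m)$, clipping to its range. Choose $\alpha,h^*$ and then $\beta,j^*$ so that the estimated $v$ and $u$ lie in $[-1/4,1/4]$. Then $\theta$ is centered. Keep only $(\alpha,\beta)$.
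2. Estimate $\theta_2$ within $2\varepsilon$ by an integer multiple of $\varepsilon$. Keep that integer modulo $20n$.
3. Run the module of Lemma 6 and keep its output.
4. Estimate $\theta_1$ within $1/(10m)$, and then $\theta_2$ within $1/(10n)$.

Step 4 determines $h^*$. The estimate of $v$ then gives $\theta_2$ within $2n\varepsilon$, and the residue from Step 2 improves this to $2\varepsilon$. By (1), the estimate of $u$ now gives $m\theta_1-j^*$ within $4m\varepsilon$. Step 4 therefore determines $j^*$, and we obtain $\theta_1$ within $4\varepsilon$. After clipping, the error in $p$ is at most $8\varepsilon$.

Counting all copies, the four steps use
$$O(Mm^3),\qquad O(M/\varepsilon^2),\qquad O(nM/\varepsilon^2),\qquad O\big(n(m\varepsilon)^{-2}(Mm^2+mMn^2)\big)$$
states. The total is $O(nM/\varepsilon^2)$. Rescaling $\varepsilon$ proves the first claim.

Taking $\delta=\varepsilon^2$ gives squared error at most $2\varepsilon^2$ with $O(\varepsilon^{-2}L^{3/2})$ states. This proves the upper bound on $R(S)$. The lower bound is Theorem 1. ■

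## IV. CONCLUSION AND FUTURE RESEARCH

We have determined, up to constant factors, the memory needed to learn a three-letter source at high confidence, and hence the optimal error exponent. Three questions remain. First, our bounds on the squared error differ by a factor $\sqrt{\ln S}$, and we do not know whether either is tight. Second, the model does not charge for samples, and our modules may reset a very large number of times. A limit on the running time could change the answer. Third, our machines are randomized, and we do not know whether deterministic machines can match them, as they do for a coin [7].

## APPENDIX A
## PROOF OF THEOREM 1

Take a grid $p^1,\dots,p^N$ of spacing $\rho$ in $[1/4,1/3]^2$, with $N\ge(12\rho)^{-2}$. The sets $O_i=\{s:\|\hat p(s)-p^i\|<\rho/2\}$ are disjoint. We claim that $S\ge N(\ell+1)/2$ if, for every $k$,
$$\pi_k(O_k)>\frac12,\qquad \sum_{i\ne k}e^{12\ell d_{ik}}\pi_k(O_i)<\frac14. \tag{2}$$

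Delete the unreachable states, and let every state return to the initial state with a small probability. The chains become irreducible. Their stationary laws are Abel averages of the original laws, and so converge to the $\pi_k$ as this probability tends to zero. Hence the strict inequalities (2) can be preserved.

By averaging, at least half of the indices $i$ satisfy $\sum_{k\ne i}e^{12\ell d_{ik}}\pi_k(O_i)<1/2$. Lemma 3 gives $\ell+1$ states for each such index. No state is given to two indices, which proves the claim.

For a machine with accuracy $\varepsilon$ and error probability $\delta$, take $\rho=3\varepsilon$ and $\ell=\lfloor\ln(1/(5\delta))\rfloor$. Since $d_{ik}\le1/12$, (2) holds, and the first bound follows.

For a machine with squared error at most $\varepsilon^2$, take $\rho=10\varepsilon$ and $\ell=\lfloor L\rfloor$. Markov's inequality gives $\pi_k(O_k)\ge24/25$. Under $p^k$, every state of $O_i$ with $i\ne k$ has error at least $d_{ik}/2$. So the sum in (2) is at most
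$$\max_{\rho\le d\le1/12}\frac{4\varepsilon^2e^{12\ell d}}{d^2}.$$
This function is convex in $d$, and for small $\varepsilon$ it is below $1/4$ at both endpoints. Thus $S\ge c\,\varepsilon^{-2}\ln(1/\varepsilon)$, which gives the second bound. ■

## APPENDIX B
## PROOF OF LEMMA 5

### A. The enumeration

We use digit reversal, as in the van der Corput sequence [11]. Fix a bijection $\sigma:\{0,\dots,8\}\to\{0,1,2\}^2$ with $\sigma(0)=(0,0)$ and $\sigma(8)=(1,1)$. For $t=\sum_{i<r}e_i9^i$, put
$$z(t)=\sum_{i<r}\sigma(e_i)3^{-i-1}.$$
We claim that for $0\le j\le r$ and $|t-t'|<9^j$,
$$\langle3^j(\xi(t)-\xi(t'))\rangle\in\{0\}\cup[1/9,1/2]. \tag{3}$$

Modulo 1, $3^j\xi(t)$ depends only on $\lfloor t/9^j\rfloor$, and the two quotients are equal or consecutive. When the quotient increases by one, its lowest $k\ge0$ digits change from 8 to 0 and one further digit changes. Up to sign, the difference is therefore
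$$\sum_{i=1}^k3^{-i}+b\,3^{-k-1}\quad\text{for an integer }|b|\le2.$$
For $k=0$ this is a multiple of $1/3$. For $k\ge1$ it lies in $[1/9,5/9]$. This proves (3).

### B. The penalties

Let $T_0=1$ and $T_j=9^{j-1}$ for $j\ge1$. For $0\le j\le r$ and $s\in\mathbb Z$, let
$$\Phi_{j,s}=\{3^j\xi(t'):0\le t'<9^r,\ |t'-s|<T_j\}+\mathbb Z.$$
By mollifying an indicator, choose a smooth 1-periodic function $\psi_{j,s}$ with values in $[0,1]$. It is 0 within distance $1/100$ of $\Phi_{j,s}$ and 1 at distance at least $1/50$. It satisfies $|\psi_{j,s}''|\le C_0$ for an absolute constant $C_0$. Put $\kappa=1/(18C_0)$.

We carry out the next construction twice, with the offsets $o=0$ and $o=(9^{r+5}-1)/2$. A *knot* of level $j$ is an integer $s\equiv o\pmod{T_j}$. It is *blank* if also $s\equiv o\pmod{T_{j+5}}$.

Set $P_{j,s}=0$ at blank knots, and $P_{j,s}(x)=-\kappa\psi_{j,s}(3^jx)$ at the other knots. Between consecutive knots, define $P_{j,t}$ by linear interpolation in $t$. Then $P_{j,t}$ is nonpositive and $3^{-j}$-periodic, and
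$$|(P_{j,t+1}-P_{j,t})''|\le2\kappa C_09^j/T_j\le1. \tag{4}$$

### C. The increments

Put $W_{j,t}=0$ for $j>r$. For $j=r,\dots,0$, let $I_{j,t}$ be the operator of Lemma 4 for $W_{j+5,t}$ and $\Delta=3^{-j-5}$, and define
$$W_{j,t}=W_{j+5,t}+I_{j,t}(P_{j,t+1}-P_{j,t}).$$
Downward induction, using Lemma 4 and (4), shows that:

- $W_{j,t}$ is $3^{-j}$-periodic;
- $W_{j,t}+x^2/2$ is convex;
- $W_{j,t}$ is constant in $t$ on $[s,s+T_j)$ for each knot $s$ of level $j$.

By the last property, $I_{j,t+1}\ne I_{j,t}$ is possible only when $t+1$ is a blank knot of level $j$. In that case $P_{j,t+1}=0$. So for every $t$,
$$I_{j,t}(P_{j,t+1}-P_{j,t})=I_{j,t+1}P_{j,t+1}-I_{j,t}P_{j,t}. \tag{5}$$
Summing over both offsets, define
$$Y_t=\sum_o\sum_{j=0}^rI_{j,t}P_{j,t}.$$
Every summand is nonpositive and 1-periodic. By (5), $Y_{t+1}-Y_t=\sum_o\sum_{j=0}^4W_{j,t}$. This sum has ten terms, each of which becomes convex when $x^2/2$ is added. This proves property (3) of the lemma.

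### D. The margins

A knot $s$ has positive weight in the interpolation defining $P_{j,t}$ only if $|s-t|<T_j$. In that case $3^j\xi(t)\in\Phi_{j,s}$.

Suppose $\langle x-\xi(t)\rangle\le3^{-r}/200$. Since $1/200+3^{-5}<1/100$, each $P_{j,t}$ vanishes within $3^{-j-5}$ of $x$. Lemma 4(2) gives $Y_t(x)=0$, which is property (1).

Now suppose $Y_t(x)>-\kappa$, and fix $j$. Blank knots of level $j$ for different offsets are at least $(T_{j+5}-1)/2\ge2T_j$ apart. So for one of the offsets, no blank knot has positive weight in $P_{j,t}$. For that offset, $P_{j,t}$ cannot equal $-\kappa$ everywhere within $3^{-j-5}$ of $x$. Since $1/50+3^{-5}<1/40$, there is an index $t_j$ with
$$|t_j-t|\le2T_j-2<9^j,\qquad\langle3^j(x-\xi(t_j))\rangle\le1/40. \tag{6}$$

We show by induction that $\langle x-\xi(t)\rangle\le3^{-j}/40$ for $0\le j\le r$. For $j=0$ this is (6), because $t_0=t$. If it holds for $j-1$, then
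$$\langle3^j(x-\xi(t))\rangle=3^j\langle x-\xi(t)\rangle\le3/40.$$
With (6), this gives $\langle3^j(\xi(t)-\xi(t_j))\rangle\le1/10$. By (3), that distance is zero. So (6) holds with $t$ in place of $t_j$, which completes the induction. The case $j=r$ gives property (2). ■

## APPENDIX C
## PROOF OF THEOREM 2

The lower bound is Theorem 1. We prove the upper bound in three steps.

### A. One link

Let $D\ge1$ be an integer. Suppose $g$ is $D$-Lipschitz on $[1/3,2/3]$ and $g''\ge-D$ in the sense of distributions. We claim that there are $\omega_i>0$ such that, on this interval,
$$\frac12e^{g(x)}\le\sum_{i=0}^D\omega_ix^i(1-x)^{D-i}\le(D+1)e^{g(x)}. \tag{7}$$

View $F=g-D\ln(1-x)$ as a function of $\zeta=\ln\frac{x}{1-x}\in[-\ln2,\ln2]$. Then
$$dF/d\zeta=g'(x)x(1-x)+Dx\in[0,D].$$
The derivative of this expression in $x$ is at least $D-D/4-D/3>0$. So $F$ is convex in $\zeta$.

Put $\omega_i=\exp\min_\zeta(F(\zeta)-i\zeta)$. Then $\omega_ie^{i\zeta}\le e^{F(\zeta)}$ for every $i$. If $i$ is within $1/2$ of a subgradient of $F$ at $\zeta$, convexity gives $\omega_ie^{i\zeta}\ge e^{F(\zeta)}/2$. Summing over $i$ and multiplying by $(1-x)^D$ proves (7).

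### B. One round

Fix $A,f\ge1$, an integer $r\ge1$ and a known point $(x_0,y_0)$. Suppose that $f\cdot(x-x_0,y-y_0)$ is within $3^{-r}/200$ of $z(t^*)$ modulo $\mathbb Z^2$. We construct a module that finds $t^*$.

Let $Y_t^{(1)},Y_t^{(2)}$ be the functions of Lemma 5 for the two coordinates. Their increments are 1-periodic with second derivative at least $-10$, and hence are 10-Lipschitz. Therefore
$$g(x)=A\,\big(Y^{(1)}_{t+1}-Y^{(1)}_t\big)\big(f(x-x_0)\big)$$
satisfies the hypothesis of (7) with $D=\lceil10Af^2\rceil$. So does the corresponding function of $y$.

Form a chain with nodes $t=0,\dots,N-1$, where $N=9^r$. Join $t$ to $t+1$ through an intermediate node by two bundles of parallel edges. The first bundle carries the terms of the polynomial (7) in $x$, and the second those of the polynomial in $y$. Join each $t$ to its own output by an edge of weight 1.

Apart from a factor common to all outputs, the weight of output $t$ is
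$$\exp\Big(AY^{(1)}_t\big(f(x-x_0)\big)+AY^{(2)}_t\big(f(y-y_0)\big)\Big)$$
times a number in $[2^{-2N},(D+1)^{2N}]$. By Lemma 5, the exponent is 0 for $t^*$ and at most $-\kappa A$ for every other $t$. By Lemma 1, the module has $O(9^rAf^2)$ states and fails with probability at most
$$N(2D+2)^{2N}e^{-\kappa A}. \tag{8}$$

### C. The machine

We may assume $a\le1$. Put $\ell=\ln(1/\delta)$, so that $L\le(\ln\ell)/a$. Let $A=\lceil C_a'\ell\rceil$, where $C_a'$ is sufficiently large. Let $k$ be the least integer with $3^{-k}\le\varepsilon$.

First use two scalar modules, with $M=A$, to find a point $z^*\in(3^{-k}/400)\mathbb Z^2$ within $3^{-k}/200$ of $(x,y)$. After each module, keep the measured coordinate only modulo $3^{-k}$. This retains $O(1)$ values, uses $O(A/\varepsilon^2)$ states, and fails with probability at most $\delta/2$.

Suppose now that $z^*$ is known modulo $3^{-j}\mathbb Z^2$, where $1\le j\le k$. There are $O(9^{k-j})$ possible residues. For each residue, take a representative $(x_0,y_0)$ and run the module of Part B with
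$$r=\min\{j,\lceil ak/4\rceil\},\qquad f=3^{j-r}.$$
Its hypothesis holds because $f3^{-k}\le3^{-r}$. Its output determines $z^*$ modulo $3^{-(j-r)}\mathbb Z^2$. All copies together use $O(9^{k-j}\cdot9^rAf^2)=O(A/\varepsilon^2)$ states.

After at most $\lceil4/a\rceil$ rounds, $z^*$ is known modulo $\mathbb Z^2$. Since $z^*\in(0,1)^2$, it is determined, and it gives $p$ within $\varepsilon$.

In every round, $N\le16\varepsilon^{-a/2}\le16\sqrt\ell$ and $D=O(A/\varepsilon^2)$. The logarithm of (8) is therefore at most
$$C\sqrt\ell\,\big(\ln A+a^{-1}\ln\ell\big)-\kappa A.$$
For sufficiently large $C_a'$, the rounds fail with total probability at most $\delta/2$. The machine has $O(A/(a\varepsilon^2))$ states, as required. ■

## APPENDIX D
## PROOF OF LEMMA 6

Let $M=\lceil C\Lambda\rceil$ with $C$ large. Let $k_0$ be the least integer with $4^{k_0}\ge1/(m\varepsilon)$, so that $1\le k_0\le m$. Put
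$$\eta=2\cdot4^{-k_0}\le2m\varepsilon,\qquad T=16^{k_0+4}=O((m\varepsilon)^{-2}).$$

### A. The network

The network has stages $i=1,\dots,m+k_0$. Each stage has three kinds of nodes:

- input junctions, labelled $0,\dots,16^{k_0}-1$, at position 0;
- output junctions with the same labels at position $T$, which are the inputs of the next stage;
- one inner node for each integer position $0<t<T$ and each value of a pair of registers in $(\{*\}\cup\mathbb Z_{64})^2$.

The source is input 0 of the first stage. The outputs are the output junctions of the last stage.

Each edge has a type $(k,h)$, where $0\le k\le k_0+1$ and $0\le h\le n$. All types share the same nodes. For a given type in stage $i$, write
$$K=16^k,\quad N=T/K,\quad u_{k,h}=\lambda_h-i+k,\quad \rho_{k,h}=\frac{200M\,(u_{k,h}+1/2)}{K}.$$
For each input label $a<K$, the type has a track from that input, through the positions $rK+a$ for $r=1,\dots,N-2$, to an output junction. An edge from position $t$ to position $t'$ has log-weight $(t'-t)\rho_{k,h}$ plus a bonus defined below. Its length $t'-t$ lies in $[K,2K]$, and equals $K$ between inner nodes.

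Types with $k=0$ or $k=k_0+1$ are *idle*. They keep the registers at $(*,*)$, have no bonus, and end at output junction $a$.

The other types are *active*. Let $\tau_r=-1+2r/N$ and $\mu_k=4^k\eta$. Both registers start at $*$. On arrival at index $r$, a register holding $*$ may switch to the integer nearest to $64\tau_r/\mu_k$, taken modulo 64. It then keeps that value. The edge from index $r$ to index $r+1$ has bonus
$$M(u_{k,h}-\tau_r)\,\mathbf 1[\text{first register is }*]+M(v_h-\tau_r)\,\mathbf 1[\text{second register is }*],$$
where the registers are read at index $r$. The first and last edges of a track have no bonus. The last edge exists only if both registers have switched, and its destination is specified in Part C.

All slopes in $\theta$ are nonnegative and $O(Mm)$. They are integers, except on the first and last edges of tracks, where we round them to the nearest integers. Rounding changes the log-weight of a complete path by at most $4m$, and so multiplies the probability of any event by at most $e^{8m}$. We analyze the unrounded weights and include this factor at the end.

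The network has $O(mT)$ nodes. By Lemma 1, it needs $O(Mm^2T)=O(\Lambda/\varepsilon^2)$ states.

### B. One type dominates

Fix a centered $\theta$ and a stage $i$. Let $k^*$ be $i-j^*$ clipped to $[0,k_0+1]$. Call the type $(k^*,h^*)$ *correct*, and write $K^*=16^{k^*}$ and $\rho^*=\rho_{k^*,h^*}$.

For any other type $(k,h)$, put
$$s=u_{k^*,h^*}+\tfrac12,\qquad d=k-k^*,\qquad E_1=16^ds-s-d,\qquad E_2=\lambda_{h^*}-\lambda_h=\tfrac12(v_h^2-v^2).$$
With $E=E_1+E_2$, we have $16^k(\rho^*-\rho_{k,h})=200ME$. The two terms are bounded as follows.

- If $d>0$, then $k^*\ge i-j^*$, so $s\ge1/6$. Hence $E_1\ge s+d\ge1$.
- If $d<0$, then $k^*\le i-j^*$, so $s\le5/6$. Hence $s+d\le-1/6$ and $E_1\ge\frac{15}{16}|s+d|$.
- If $h\ne h^*$, then $|v_h|\ge2/3$. Hence $E_2\ge\frac38v_h^2\ge|v_h|/4\ge1/6$.

Also, $E_1=0$ if $d=0$, and $E_2=0$ if $h=h^*$. Thus $E\ge1/7$ for every incorrect type.

Suppose the incorrect type is active. Then $|s+d|\le1+2E_1$. For $d\ne0$ this follows from the bounds above. For $d=0$ no clipping has occurred, so $s\in[1/6,5/6]$. Moreover, $u_{k,h}=s+d-\frac12-E_2$ and $|v_h|\le\frac13+4E_2$. The bonus is therefore at most
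$$M(|u_{k,h}|+|v_h|+2)\le M(4+5E).$$

If the correct type is idle, put $\Pi=0$. Otherwise, using the thresholds $\tau_r$ of the correct type, put
$$\Pi(t)=M\sum_{0\le r<\lfloor t/K^*\rfloor}\big[(u-\tau_r)_++(v-\tau_r)_+\big].$$
Subtract $(t'-t)\rho^*+\Pi(t')-\Pi(t)$ from the log-weight of every edge. This multiplies the weights of all traversals of the stage by the same factor. The reduced log-weights have three properties.

1. Every correct edge has reduced log-weight at most 0.
2. Since $\Pi$ is nondecreasing, every incorrect edge has reduced log-weight at most $-200ME+M(4+5E)\le-23M$.
3. From each input $a<K^*$, some traversal of the correct type has reduced log-weight at least $-3M$. For an idle type this is immediate. For an active type, switch the registers at the first indices with $\tau_r\ge u$ and $\tau_r\ge v$, respectively. Only the first edge then contributes, and it contributes at least $-8M/3$.

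Let $Z=\varepsilon^{-3}$, which exceeds both $T$ and the number of edges in a stage. A run of correct edges is determined by its first edge, its last edge and at most two switching indices. So at most $Z^wZ^{4(w+1)}\le Z^{9w}$ traversals contain exactly $w\ge1$ incorrect edges. Since $Z^9\le e^M$, the total reduced weight of all traversals with an incorrect edge is at most $e^{-21M}$.

Call a traversal *good* if all its edges are correct and, when the correct type is active, its two switching thresholds are within $4/\sqrt N=\mu_{k^*}/128$ of $u$ and $v$.

The traversals of the correct type have the same total reduced weight $\Omega_i\ge e^{-3M}$ from every input $a<K^*$. From the other inputs there are none. By Lemma 2, a fraction at most $2Te^{-2M}$ of this weight is not good. Put $\gamma=e^{-M}$. We conclude that:

- from every input, the total reduced weight is at most $(1+\gamma)\Omega_i$;
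- from every input $a<K^*$, the good traversals have reduced weight at least $(1-\gamma)\Omega_i$.

### C. Reading the digits

As $i$ increases, $k^*$ takes each value $1,\dots,k_0$ once, in order. Any earlier or later stages are idle. A good traversal with $k^*=k$ records, modulo $\mu_k$, a number $\hat u_k$ with $|\hat u_k-u|\le\mu_k/64$.

Let $U=\lfloor\hat u_1/\eta+1/2\rfloor$. Then $|U\eta-u|\le\eta$, and the register for $k=1$ determines $U\bmod4$.

For $k\ge2$, knowing $U\bmod4^{k-1}$ leaves four candidates for $U\eta\bmod\mu_k$, spaced $\mu_k/4$ apart. Since
$$|U\eta-\hat u_k|\le\eta+\mu_k/64<\mu_k/8,$$
the candidate nearest to $\hat u_k$ is the right one. The second register determines an integer $V$ with $|V\eta-v|\le\eta$ in the same way.

This defines the destinations of the active tracks. An input label below $16^{k-1}$ encodes $(U,V)\bmod4^{k-1}$. The track ends at the label below $16^k$ that encodes the nearest candidates for $(U,V)\bmod4^k$. Tracks with larger input labels end at junction 0.

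A path that has been good so far thus enters each stage at a label below $K^*$. If it is good throughout, its output gives $U\eta$ and $V\eta$ modulo $\mu_{k_0}=2$. Both numbers lie in $(-1,1)$, so they are determined.

By Part B, the paths that are good throughout carry a fraction at least
$$\left(\frac{1-\gamma}{1+\gamma}\right)^{2m}\ge1-4m\gamma$$
of the total weight. Including the effect of rounding, the failure probability is at most $4me^{8m-M}$. This is at most $\delta/2$, because $m\le4L$ and $M\ge C\Lambda$. ■
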